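# A Short Proof of Identifiability for Compressed Sensing of Poisson Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the multiple measurement vector problem with Poisson signals (MMVP), a vector of Poisson rates must be inferred from noisy, low-dimensional projections of independent counts. Kota, LeJeune, Drezek, and Baraniuk proved that the rates are identifiable when the noise yields identifiable mixtures and the sensing matrix has distinct columns and no nontrivial nonnegative null vector. Here, we prove their theorem with two equations. The cumulant generating function of the projection has one exponential term per column, and an explicit differential operator removes every term but one. This gives each rate in closed form, with no lemmas, induction, or analysis of colliding signals. The null space condition weakens to the requirement that no column be zero. The same calculation handles independent noise of any distribution and any number of sensor groups.

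## I. Introduction

Compressed sensing (CS) infers a high-dimensional quantity from a small number of sensors. Motivated by microfluidic biosensing, Kota *et al.* [1] introduced the *multiple measurement vector problem with Poisson signals* (MMVP), which was later applied to digital PCR [2]. A signal $\mathbf{x}$ has $N$ independent entries $x_n\sim\mathrm{Poisson}(\lambda_n)$, and $M$ sensors report

$$
\mathbf{y}=\boldsymbol{\Phi}\mathbf{x}+\mathbf{b}, \tag{1}
$$

where $\boldsymbol{\Phi}\in\mathbb{R}^{M\times N}$ is known and $\mathbf{b}$ is noise. The goal is to recover the rate vector $\boldsymbol{\lambda}$ from independent copies of $\mathbf{y}$.

The main theorem of [1], Theorem III.2 there, says that this goal is well posed even when $M=1$. It assumes that the noise yields identifiable countable mixtures, that the columns of $\boldsymbol{\Phi}$ are distinct, and that the null space of $\boldsymbol{\Phi}$ satisfies

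$$
\mathcal{N}(\boldsymbol{\Phi})\cap\mathbb{R}_+^N=\{\mathbf{0}\}. \tag{2}
$$

It concludes that the distribution of $\mathbf{y}$ determines $\boldsymbol{\lambda}$. The apparent obstacle is that different signals can *collide*, meaning that they have the same projection $\boldsymbol{\Phi}\mathbf{x}$. We show that collisions never need to be examined.

### A. Contributions and Findings

Our contributions are **1:** a formula for each rate in terms of the distribution of $\boldsymbol{\Phi}\mathbf{x}$ (Section II); **2:** a resulting short proof of the full theorem of [1], under a weaker hypothesis on $\boldsymbol{\Phi}$ (Section III-A); and **3:** two by-products, on general noise with sensor groups and on sparsity (Sections III-B and III-C). The entire proof of the main theorem is Appendix A, which relies on no cited result.

### B. Previous Work

The proof in [1] works with the probabilities of individual projections. One lemma recovers $\sum_n\lambda_n$ from the probability of the zero projection. A second recovers $\lambda_j$ whenever the $j$th standard basis vector collides with no other signal. A third shows by contradiction that such a $j$ exists, by reordering a matrix of integer null vectors into triangular form. A backward induction through the triangular structure then recovers the other rates. Our proof needs none of these four steps.

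For binary $\boldsymbol{\Phi}$ and no noise, (1) is the network tomography model of Vardi [3], who proved identifiability when the columns are distinct and nonzero. Hazelton [4] extended that result beyond Poisson counts. Closest to our approach, Lev-Ari, Ephraim, and Mark [5] estimate traffic rates using the fact that the cumulants of $\boldsymbol{\Phi}\mathbf{x}$ are linear in $\boldsymbol{\lambda}$. They derive these equations up to order four and observe that full column rank permits exact recovery. These works concern binary matrices, whereas [1] allows real entries of either sign.

The vector $\boldsymbol{\Phi}\mathbf{x}$ is also compound Poisson, and inferring its jump rates is known as *decompounding* [6]. Noiseless identifiability can therefore be deduced from the uniqueness of the Lévy–Khintchine representation [7, Theorem 8.1], but that theorem contains the fact to be proved. With finitely many jump sizes, one can instead take the logarithm of a transform and prove that exponentials are linearly independent, usually by induction or by a generic projection and a Vandermonde determinant. We start in the same way and replace the independence lemma with the evaluation of one polynomial.

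Both of our ingredients are classical. The generating function (7) is the finite case of Campbell's theorem [8, Section 3.2]. Removing exponentials with a polynomial that vanishes at their exponents is the annihilating filter idea of Prony's method [9], [10]. Our contribution is to combine them into a direct proof of the theorem of [1].

## II. Annihilating Polynomials for Poisson Rates

### A. Notation

The columns of $\boldsymbol{\Phi}$ are $\boldsymbol{\phi}_1,\ldots,\boldsymbol{\phi}_N$. Inner products and norms are Euclidean. Rate vectors range over $\mathbb{R}_+^N$, so zero rates are allowed. The conditional distribution of $\mathbf{b}$ given $\mathbf{x}$ is part of the model and does not vary with $\boldsymbol{\lambda}$.

For a polynomial $q(\mathbf{v})$ on $\mathbb{R}^M$, we write $q(\nabla)$ for the operator obtained by replacing each variable $v_m$ with $\partial/\partial t_m$.

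### B. Rate Formula

The projection $\boldsymbol{\Phi}\mathbf{x}$ takes countably many values $\mathbf{z}$. Let $w(\mathbf{z})=P(\boldsymbol{\Phi}\mathbf{x}=\mathbf{z}\,|\,\boldsymbol{\lambda})$, which is the mass of a *collision set* in the terminology of [1]. These weights define the cumulant generating function

$$
K(\mathbf{t})=\log\sum_{\mathbf{z}}w(\mathbf{z})\,e^{\langle\mathbf{t},\mathbf{z}\rangle}
=\log\mathbb{E}\big[e^{\langle\mathbf{t},\boldsymbol{\Phi}\mathbf{x}\rangle}\big],
\qquad \mathbf{t}\in\mathbb{R}^M. \tag{3}
$$

For each index $j$, the polynomial

$$
q_j(\mathbf{v})=\|\mathbf{v}\|^2\prod_{n\neq j}\|\mathbf{v}-\boldsymbol{\phi}_n\|^2 \tag{4}
$$

vanishes exactly at the origin and at the columns $\boldsymbol{\phi}_n$ with $n\neq j$. We will show that when the columns are distinct and nonzero,

$$
\lambda_j=\frac{[q_j(\nabla)K](\mathbf{0})}{q_j(\boldsymbol{\phi}_j)}. \tag{5}
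$$

The example $\boldsymbol{\Phi}=[1,2,3]$ of [1, Fig. 2], which has many collisions, illustrates the idea. With one sensor, the factors in (4) need not be squared. Writing $\kappa_r=K^{(r)}(0)$ for the cumulants, the polynomials $v(v-2)(v-3)$, $v(v-1)(v-3)$, and $v(v-1)(v-2)$ give

$$
\lambda_1=\frac{\kappa_3-5\kappa_2+6\kappa_1}{2},\qquad
\lambda_2=\frac{\kappa_3-4\kappa_2+3\kappa_1}{-2},\qquad
\lambda_3=\frac{\kappa_3-3\kappa_2+2\kappa_1}{6}.
$$

The rates $[0.5,0,0.5]$ used in that figure have $(\kappa_1,\kappa_2,\kappa_3)=(2,5,14)$, from which these formulas return them exactly.

## III. Theory and Analysis

We first state the main theorem and check that it contains the theorem of [1]. We then give two further uses of the same calculation. The proofs are collected in the Appendix.

### A. Identifiability of MMVP Models

Let $\mathcal{P}$ be the family of distributions of $\mathbf{y}$, indexed by $\boldsymbol{\lambda}\in\mathbb{R}_+^N$.

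**Definition III.1** (Identifiability). *We call $\mathcal{P}$ identifiable if different rate vectors always give different distributions of $\mathbf{y}$.*

Each distribution in $\mathcal{P}$ is a countable mixture. As in [1], the noise *yields identifiable mixtures* if such a mixture determines the weights of its components. When the noise distribution is fixed or depends only on $\boldsymbol{\Phi}\mathbf{x}$, these weights are the numbers $w(\mathbf{z})$. When it depends on $\mathbf{x}$ itself, [1] subdivides each collision set according to the noise distribution, and $w(\mathbf{z})$ is the sum of the weights of the pieces. In every case, the hypothesis implies that the distribution of $\mathbf{y}$ determines $w$. We use nothing else about the noise.

**Theorem III.2** (Identifiability with Distinct Nonzero Columns). *If the columns of $\boldsymbol{\Phi}$ are distinct and nonzero, then (5) holds for every $\boldsymbol{\lambda}\in\mathbb{R}_+^N$ and every $j$. If the noise also yields identifiable mixtures, then $\mathcal{P}$ is identifiable.*

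A zero column would place a standard basis vector in $\mathcal{N}(\boldsymbol{\Phi})$, which (2) forbids. Theorem III.2 therefore contains the theorem of [1], including its extension to signal-dependent noise. It also covers matrices such as $\boldsymbol{\Phi}=[1,-1]$, for which (2) fails and every collision set is infinite.

The result on random matrices, [1, Corollary III.3], needs no separate argument. If the entries of $\boldsymbol{\Phi}$ are independent with continuous distributions, then the columns are almost surely distinct and nonzero.

### B. Independent Noise and Sensor Groups

Formula (5) involves only an arbitrarily small neighborhood of the origin, and no characteristic function vanishes sufficiently close to the origin. For independent noise, this lets us drop the mixture hypothesis. We state the result for $G$ *sensor groups*, where each measurement is taken with one of the matrices $\boldsymbol{\Phi}^{(1)},\ldots,\boldsymbol{\Phi}^{(G)}$ and its group is known.

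**Proposition III.3** (Exact Criterion under Independent Noise). *Let the matrices $\boldsymbol{\Phi}^{(g)}$ be arbitrary. In each group, let the noise be independent of $\mathbf{x}$, with any fixed distribution. Then $\boldsymbol{\lambda}$ and $\boldsymbol{\lambda}'$ give the same distribution of $\mathbf{y}$ in every group if and only if*

$$
\sum_{n:\ \boldsymbol{\phi}_n^{(g)}=\mathbf{u}}(\lambda_n-\lambda_n')=0
\qquad\text{for all } g \text{ and all } \mathbf{u}\neq\mathbf{0}. \tag{6}
$$

For one group with independent noise, distinct nonzero columns are thus necessary and sufficient. Several groups can succeed together when each fails alone. For example, $[1,1,2]$ reveals only $\lambda_1+\lambda_2$ and $\lambda_3$, and $[1,2,2]$ reveals only $\lambda_1$ and $\lambda_2+\lambda_3$, but the pair reveals $\boldsymbol{\lambda}$.

### C. Sparsity and Cumulant Order

The cumulants of order $r$ of $\boldsymbol{\Phi}\mathbf{x}$ are the partial derivatives of order $r$ of $K$ at $\mathbf{0}$. Sparse rates leave fewer terms to annihilate, so fewer derivatives are needed.

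**Proposition III.4** (Sparse Rates). *Let the columns of $\boldsymbol{\Phi}$ be distinct and nonzero, and let $\boldsymbol{\lambda}$ and $\boldsymbol{\lambda}'$ each have at most $k$ nonzero entries. If they give $\boldsymbol{\Phi}\mathbf{x}$ the same cumulants up to order $2k$, then $\boldsymbol{\lambda}=\boldsymbol{\lambda}'$. Order $2k-1$ does not suffice in general.*

## IV. Discussion

Collisions make the weights $w(\mathbf{z})$ complicated functions of the rates, but $K$ is linear in the rates regardless of how signals collide. The hypotheses on $\boldsymbol{\Phi}$ then have a single role, which is to keep the denominator of (5) from vanishing. Proposition III.4 also helps explain the recovery with $M<k$ observed in [1]. Conventional CS needs $2k$ linear measurements to distinguish all $k$-sparse vectors when $N\geq 2k$. In MMVP, the first $2k$ cumulants of one sensor can supply them.

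These results concern exact distributions. High-order cumulants are hard to estimate from data, so we do not propose (5) as a replacement for the likelihood-based algorithm of [1], and we claim no finite-sample guarantee.

## Appendix

### A. Proof of Theorem III.2

*Proof.* The entries of $\mathbf{x}$ are independent, and $\mathbb{E}[e^{sx_n}]=e^{-\lambda_n}\sum_{r\geq0}(\lambda_ne^s)^r/r!=e^{\lambda_n(e^s-1)}$. Since $\langle\mathbf{t},\boldsymbol{\Phi}\mathbf{x}\rangle=\sum_n\langle\mathbf{t},\boldsymbol{\phi}_n\rangle x_n$,

$$
K(\mathbf{t})=\sum_{n=1}^N\lambda_n\big(e^{\langle\mathbf{t},\boldsymbol{\phi}_n\rangle}-1\big). \tag{7}
$$

The derivative $\partial/\partial t_m$ multiplies $e^{\langle\mathbf{t},\mathbf{v}\rangle}$ by $v_m$, so $q_j(\nabla)$ multiplies it by $q_j(\mathbf{v})$. Using this with $\mathbf{v}=\boldsymbol{\phi}_n$ and with $\mathbf{v}=\mathbf{0}$ gives

$$
[q_j(\nabla)K](\mathbf{0})=\sum_{n=1}^N\lambda_n\big(q_j(\boldsymbol{\phi}_n)-q_j(\mathbf{0})\big)=\lambda_j\,q_j(\boldsymbol{\phi}_j). \tag{8}
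$$

The columns are distinct and nonzero, so $q_j(\boldsymbol{\phi}_j)>0$, and (5) follows. Under the noise hypothesis, the distribution of $\mathbf{y}$ determines $w$, hence $K$ by (3), and hence every $\lambda_j$ by (5). ∎

### B. Proof of Proposition III.3

*Proof.* Fix a group and omit its superscript. Let $\psi$ be the characteristic function of its noise. By independence and the calculation leading to (7), the characteristic function of $\mathbf{y}$ is $\psi\,e^{L_{\boldsymbol{\lambda}}}$, where

$$
L_{\boldsymbol{\lambda}}(\mathbf{t})=\sum_{n=1}^N\lambda_n\big(e^{i\langle\mathbf{t},\boldsymbol{\phi}_n\rangle}-1\big).
$$

If (6) holds, then collecting equal columns gives $L_{\boldsymbol{\lambda}}=L_{\boldsymbol{\lambda}'}$, so the two distributions agree.

Conversely, suppose that the distributions agree. Since $\psi$ is continuous and $\psi(\mathbf{0})=1$, it has no zeros on some ball around $\mathbf{0}$. On that ball, $L_{\boldsymbol{\lambda}}-L_{\boldsymbol{\lambda}'}$ takes values in $2\pi i\mathbb{Z}$. It is continuous and vanishes at $\mathbf{0}$, so it vanishes on the whole ball.

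Given $\mathbf{u}\neq\mathbf{0}$, let $q(\mathbf{v})=\|\mathbf{v}\|^2\prod_{n:\,\boldsymbol{\phi}_n\neq\mathbf{u}}\|\mathbf{v}-\boldsymbol{\phi}_n\|^2$. Applying $q(-i\nabla)$ to $L_{\boldsymbol{\lambda}}-L_{\boldsymbol{\lambda}'}$ at $\mathbf{0}$, as in (8), gives

$$
0=q(\mathbf{u})\sum_{n:\ \boldsymbol{\phi}_n=\mathbf{u}}(\lambda_n-\lambda_n').
$$

Since $q(\mathbf{u})>0$, this is (6). ∎

### C. Proof of Proposition III.4

*Proof.* Let $\mathcal{S}$ be the union of the two supports. For $j\in\mathcal{S}$, the polynomial

$$
q(\mathbf{v})=\langle\mathbf{v},\boldsymbol{\phi}_j\rangle\prod_{n\in\mathcal{S}\setminus\{j\}}\langle\mathbf{v}-\boldsymbol{\phi}_n,\ \boldsymbol{\phi}_j-\boldsymbol{\phi}_n\rangle
$$

is positive at $\boldsymbol{\phi}_j$, and it vanishes at $\mathbf{0}$ and at the other columns indexed by $\mathcal{S}$. Thus (8) holds for both rate vectors with $q$ in place of $q_j$. Since $q$ has degree $|\mathcal{S}|\leq 2k$, the left side involves only cumulants up to order $2k$. Hence $\lambda_j=\lambda_j'$.

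For the last claim, take $\boldsymbol{\Phi}=[1,2,\ldots,2k]$. Let $\lambda_n=\binom{2k}{n}$ for even $n$ and $\lambda_n'=\binom{2k}{n}$ for odd $n$, with all other entries zero. Each vector has $k$ nonzero entries. For $1\leq r\leq 2k-1$, their cumulants of order $r$ differ by

$$
\sum_{n=0}^{2k}(-1)^n\binom{2k}{n}n^r=0,
$$

because this sum is a finite difference of order $2k$ of a polynomial of lower degree. ∎
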